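# EXACT PACKING OF CUTS FROM A CROSS-CLOSED FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S$ be a cross-closed (uncrossable) family of vertex sets in an undirected graph with nonnegative integer edge weights. We compare the minimum weight of an edge set meeting all cuts of $\mathcal S$ with the maximum value of a packing of these cuts. For fractional packings, the two numbers agree for all weights if and only if no minor is an odd hole. In that case a half-integer optimal packing always exists. An integer packing attains the minimum for all weights if and only if, in addition, no minor is the clutter $Q_6$; the linear system is then box-totally dual integral. These results contain the Lucchesi–Younger theorem and the theorems of Edmonds–Johnson and Lovász on $T$-cuts. For clutters of such cuts, they prove the dyadic conjecture, the replication conjecture and the $\tau=2$ conjecture.

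## 1. INTRODUCTION

Subsets $X,Y$ of a finite set $V$ *cross* if the four sets $X\cap Y$, $X-Y$, $Y-X$, $V-(X\cup Y)$ are nonempty. A family without crossing sets is *laminar*. Throughout, $\mathcal S$ is a family of nonempty proper subsets of $V$, called *members*, and it is closed under complements. We assume that it is *cross-closed*: whenever members $X,Y$ cross, at least one of the pairs $\{X\cap Y,X\cup Y\}$ and $\{X-Y,Y-X\}$ consists of members. Such a pair is said to arise by *uncrossing* $X$ and $Y$.

Let $G=(V,E)$ be an undirected graph, with parallel edges allowed. Write $\delta(X)$ for the set of edges with exactly one end in $X$, and $\chi^X$ for its incidence vector. For $X\in\mathcal S$ we call $\delta(X)$ an *$\mathcal S$-cut*. If no $\mathcal S$-cut is empty, $(G,\mathcal S)$ is called a *pair*. Standard examples are the following.

(Ex1): $G$ underlies a connected digraph, and the $\mathcal S$-cuts are its directed cuts.

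(Ex2): $T\subseteq V$ has even size, and the members are the sets $X$ with $|X\cap T|$ odd (*$T$-cuts*).

(Ex3): some pairs of terminals are given, and the members are the sets separating at least one of them (Steiner forests).

(Ex4): $\mathcal S$ is laminar (tree augmentation), or it consists of the shores of the minimum cuts of another connected graph on $V$ (connectivity augmentation).

A *cover* is an edge set meeting every $\mathcal S$-cut; we identify it with its incidence vector. For $w\ge0$, let $\tau(w)$ be the minimum weight of a cover. A *$w$-packing* is a function $y:\mathcal S\to\mathbb R_+$ with $\sum y(X)\chi^X\le w$, and its *value* is $\sum y(X)$. Let $Q$ be the polyhedron

$$x\ge 0,\qquad x(\delta(X))\ge1\quad(X\in\mathcal S),\tag{1}$$

and put $P:=Q\cap[0,1]^E$. The pair is *ideal* if $P$ is the convex hull of the covers. Equivalently, for every $w\in\mathbb Z_+^E$ some $w$-packing has value $\tau(w)$; see [C]. The pair has the *max-flow min-cut (MFMC) property* if this packing can always be chosen integer, that is, if (1) is totally dual integral (TDI). The system (1) is *box-TDI* if it is TDI and stays so when rational bounds on the variables are added.

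For every pair, uncrossing makes an optimal packing laminar, and Karzanov [K3, K4] proved that polynomially many steps suffice (see also [H]). What laminarity yields varies from family to family. In (Ex1) it gives an integer min-max theorem, in (Ex2) only a half-integer one, and in (Ex3) and (Ex4) none in general. We determine, for every pair, which of these occurs, and show that nothing else can.

Take disjoint $I,J\subseteq E$. Remove $I\cup J$ from $G$, and keep only the members whose cuts avoid $I$. If no empty cut results, we obtain a pair, called a *minor* of $(G,\mathcal S)$. Its polytope is the face of $P$ on which $x=1$ on $I$ and $x=0$ on $J$. For the clutter of minimal $\mathcal S$-cuts, this is the usual minor operation. It preserves idealness and the MFMC property [C].

Let $H$ be a simple graph. We call $(G,\mathcal S)$ an *$H$-pair* if there are disjoint members $X_v$, $v\in V(H)$, such that:

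(a) $G$ has one edge between $X_u$ and $X_v$ for each edge $uv$ of $H$, and no other edges;

(b) every $\mathcal S$-cut includes some $\delta(X_v)$.

If $H$ is an odd circuit, the pair is an *odd hole*. It is not ideal, since $x\equiv\frac12$ is a vertex of $P$. If $H=K_4$, the minimal cuts form the clutter $Q_6$. Here $\tau(\mathbf 1)=2$, but any two $\mathcal S$-cuts meet, so the MFMC property fails.

Finally, an *odd ring* consists of disjoint members $X_1,\dots,X_k$, with $k\ge3$ odd, and edges $e_i$ joining $X_i$ to $X_{i+1}$ (indices modulo $k$). A member $X$ is *tight* at $x\in Q$ if $x(\delta(X))=1$. A ring is *tight* at $x$ if all its members are tight and all its edges have positive value.

Our results are as follows.

**Theorem 1.** *A pair is ideal if and only if none of its minors is an odd hole.*

**Theorem 2.** *If a pair is ideal, then for every $w\in\mathbb Z_+^E$ there is a half-integer $w$-packing of value $\tau(w)$. It can be chosen with laminar support of at most $|E|$ members.*

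**Theorem 3.** *For a pair $(G,\mathcal S)$ the following are equivalent:*

*(i) it has the MFMC property;*

*(ii) none of its minors is an odd hole or a $K_4$-pair;*

*(iii) no odd ring is tight at a point of $P$;*

*(iv) the system (1) is box-TDI.*

*Under these conditions the packing in Theorem 2 can be chosen integer.*

Given suitable oracles for $\mathcal S$, the packings can be found in polynomial time (Remark 3.3). Section 5 derives the classical cases and the consequences for the conjectures named in the abstract.

**Remark.** The cases known to us concern particular families.

- Directed cuts have the MFMC property by Lucchesi and Younger [LY], and their system is box-TDI by Edmonds and Giles [EG].
- $T$-cuts are ideal by Edmonds and Johnson [EJ], and have half-integer optimal packings by Lovász [L].
- Seymour [S1] proved that $Q_6$ is the only excluded minor for the MFMC property among binary clutters. These include $T$-cuts, but cross-closed families need not give binary clutters.
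- When $\mathcal S$ consists of the singletons and their complements, Ding, Feng and Zang [DFZ] characterized the integral and the TDI systems. They also showed that recognition is coNP-complete, so an efficient general test should not be expected.
- Fonlupt and Mahjoub [FM] found an odd-circuit structure, like that of Theorem 1, in the critical fractional vertices of the 2-edge-connected subgraph relaxation.

Karzanov [K1, K2] studied the fractional equality for families of cuts, and classified it within a large class of families on complete graphs. Schrijver [Sc1] characterized the crossing families for which packing and covering equalities hold in all digraphs. In Theorems 1–3 both the graph and the cross-closed family are arbitrary. The gluing step in Lemma 2.1 is borrowed from the short proof of the perfect matching polytope theorem [Sc2], and (1.3) below is the familiar laminar basis lemma (cf. [J]).

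We shall use five elementary facts. The first is checked edge by edge. It also shows that the family of a minor is cross-closed.

**(1.1)** *If $X',Y'$ arise by uncrossing $X,Y$, then $\chi^{X'}+\chi^{Y'}\le\chi^X+\chi^Y$.*

Call a packing *basic* if its support is laminar and the vectors $\chi^X$ of the support are linearly independent.

**(1.2)** *For every real $w\ge0$, some maximum $w$-packing is basic.*

Take a maximum packing that minimizes $\sum y(X)|X||V-X|$. If two sets in its support crossed, moving a little weight from them to the uncrossed pair would decrease this sum. By (1.1) the result would still be a packing, so the support is laminar. Moving along a linear dependence among the $\chi^X$ keeps $\sum y(X)\chi^X$ fixed, and by maximality it keeps the value fixed. We can therefore shrink the support until no dependence remains.

For $x\in Q$ and a $w$-packing $y$ we have $w\cdot x\ge\sum y(X)\,x(\delta(X))\ge\sum y(X)$. Consequently:

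(2) if $y$ has value $w\cdot x$, then its support is tight at $x$, and $\sum y(X)\chi^X$ agrees with $w$ on every edge where $x$ is positive.

**(1.3)** *If $x\in Q$ is positive, then the span of the vectors $\chi^X$ with $X$ tight has a basis given by a laminar family of tight members.*

Let $K$ be the cone generated by these vectors. For $w\in K$, a representation of $w$ is a packing of value $w\cdot x$. By (1.2) and (2), $w$ also has a representation with laminar, independent and tight support. So $K$ is a finite union of cones generated by such families, and one of them has the same dimension as $K$.

A set $Y$ *splits* $X$ if both $X\cap Y$ and $X-Y$ are nonempty.

**(1.4)** *Let $X_1,\dots,X_k$ be disjoint members that are tight at a positive $x\in Q$, and suppose that no edge has both ends in one $X_i$. Then every $\mathcal S$-cut includes the cut of a member that splits no $X_i$.*

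A member $Z\subseteq X_i$ satisfies $\delta(Z)\subseteq\delta(X_i)$ and $x(\delta(Z))\ge1$, so $\delta(Z)=\delta(X_i)$. Now let a member $Y$ split $X_i$. If they do not cross, then $Y$ or $V-Y$ lies in $X_i$, and $\delta(Y)=\delta(X_i)$. If they cross, uncrossing gives a member $Z\subset X_i$ and a member $Y'\in\{Y\cup X_i,\,Y-X_i\}$. Since $\chi^Z=\chi^{X_i}$, (1.1) gives $\delta(Y')\subseteq\delta(Y)$. The set $Y'$ splits fewer of the $X_j$ than $Y$ does, so induction applies.

**(1.5)** *A laminar family $\mathcal L$ containing no two complementary sets is represented by a tree $R$ and a map $\pi:V\to V(R)$. The edges of $R$ correspond to the sets $X\in\mathcal L$, and the two sides of the tree edge of $X$ have preimages $X$ and $V-X$.*

This is the tree representation of [EG]. The *path* of an edge $e=uv$ of $G$ is the path from $\pi(u)$ to $\pi(v)$ in $R$. Thus $e\in\delta(X)$ exactly when this path uses the tree edge of $X$. For a node $r$, the preimages of the components of $R-r$ are called the *shores at $r$*. When $\mathcal L\subseteq\mathcal S$ they are disjoint members. The *local graph* $H_r$ has these shores as vertices, and its edges are the edges of $G$ joining two different shores.

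## 2. PROOF OF THEOREM 1

Necessity has been noted above. For sufficiency, choose a non-ideal minor with fewest edges and call it $(G,\mathcal S)$. We show that it is an odd hole. By minimality,

(3) the faces $x(e)=0$ and $x(e)=1$ of $P$ have integer vertices; hence a non-integer vertex of $P$ has no integer coordinate.

Fix a non-integer vertex $x$. By (3) and (1.3), there is a laminar family $\mathcal L\subseteq\mathcal S$ with $|\mathcal L|=|E|$ such that $x$ is the unique solution of

$$x(\delta(X))=1\qquad(X\in\mathcal L).\tag{4}$$

Let $R$ be the tree of $\mathcal L$.

**Lemma 2.1.** *The tree $R$ is a star.*

*Proof.* Otherwise the tree edge of some $X\in\mathcal L$ separates $R$ into subtrees $R_1,R_2$ that both have edges. Let $\mathcal L_i$ consist of the sets whose tree edges lie in $R_i$. Fix an edge $g\in\delta(X)$.

Take $Y\in\mathcal L_1$. The cuts $\delta(Y)$ and $\delta(X)$ are different, both have $x$-value 1, and $x>0$. So there is an edge $e\in\delta(Y)-\delta(X)$, and its path lies in $R_1$. Raise $x(e)$ to 1. The new point lies in $P$, and all sets in $\mathcal L_2\cup\{X\}$ are still tight at it. By (3) it is a convex combination of covers, and each of these meets the cut of every set in $\mathcal L_2\cup\{X\}$ exactly once. Since $x(g)>0$, one of them contains $g$; call it $M_2$. In the same way, there is a cover $M_1\ni g$ that meets the cut of every set in $\mathcal L_1\cup\{X\}$ exactly once.

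Let $M$ consist of $g$, the edges of $M_1$ whose paths lie in $R_1$, and the edges of $M_2$ whose paths lie in $R_2$. Since $M_i\cap\delta(X)=\{g\}$, we have $M\cap\delta(Y)=M_i\cap\delta(Y)$ for all $Y\in\mathcal L_i\cup\{X\}$. Hence $M$ is an integer solution of (4), a contradiction. □

Let $X_1,\dots,X_k$ be the shores at the centre of $R$, so that $k=|E|$.

**Lemma 2.2.** *The sets $X_i$, suitably ordered, form an odd ring whose edges are all the edges of $G$.*

*Proof.* Each $\delta(X_i)$ has at least two edges, because $x<1$. Each edge lies in at most two of these cuts, because the $X_i$ are disjoint. As $k=|E|$, equality holds everywhere. So every edge joins two shores, and the local graph at the centre is a disjoint union of circuits.

The vectors $\chi^{X_i}$ are independent, so these circuits are odd, and $x\equiv\frac12$. If there were several circuits, we could raise $x$ to 1 outside one of them. This would give a vertex of $P$ violating (3). □

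Write $\delta(X_i)=\{e_{i-1},e_i\}$. It remains to verify condition (b).

**Lemma 2.3.** *Every $\mathcal S$-cut contains two consecutive edges of the ring.*

*Proof.* Suppose not, and choose a counterexample $\delta(Y)$ of minimum size. By (1.4) we may assume that $Y$ splits no $X_i$. Removing $\delta(Y)$ then breaks the ring into a positive even number of paths, each with at least two vertices. Since $k$ is odd, one of these paths has an even number of vertices. Let it be $X_1,\dots,X_{2m}$, so that $e_0,e_{2m}\in\delta(Y)$. Define

$$x'(e):=\begin{cases}\frac12&\text{if } e\in\{e_0,e_1,\dots,e_{2m}\},\\ 0&\text{if } e\in\delta(Y)-\{e_0,e_{2m}\},\\ 1&\text{otherwise.}\end{cases}$$

**Claim.** $x'\in P$.

*Proof.* Suppose that $x'(\delta(Z))<1$ for a member $Z$. Then $\delta(Z)$ consists of edges of $\delta(Y)-\{e_0,e_{2m}\}$ and at most one of $e_0,\dots,e_{2m}$. So $|\delta(Z)|<|\delta(Y)|$, and $\delta(Z)$ contains two consecutive edges. They are not both in $\delta(Y)$, so one of them is among $e_1,\dots,e_{2m-1}$. Then the other is among $e_0,\dots,e_{2m}$, which is impossible. □

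The members $X_1,\dots,X_{2m}$ and $Y$ are tight at $x'$. On the non-integer coordinates their equations are those of a circuit of length $2m+1$. Hence $x'$ is a non-integer vertex of $P$. Another of the paths has at least two vertices, so $x'$ also has a coordinate equal to 1. This contradicts (3). □

Thus $(G,\mathcal S)$ is an odd hole, and Theorem 1 follows.

## 3. PROOF OF THEOREM 2

Call $w\in\mathbb Z_+^E$ *reduced* if every edge belongs to some cover of minimum weight. Such a cover need not be inclusion-minimal.

**Lemma 3.1.** *For every $w\in\mathbb Z_+^E$ there is a reduced $w'\le w$ with $\tau(w')=\tau(w)$.*

*Proof.* Treat the edges one at a time. For the current weights, let $\tau_e$ be the minimum weight of a cover containing $e$. Then $\tau\le\tau_e\le\tau+w(e)$. Lower $w(e)$ by $\tau_e-\tau$. The weights stay nonnegative integers, $\tau$ is unchanged, and $e$ now belongs to a minimum cover. Covers that were minimum earlier remain minimum. □

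A $w'$-packing is also a $w$-packing. In view of (1.2), Theorem 2 is therefore a consequence of the next lemma.

**Lemma 3.2.** *If the pair is ideal and $w$ is reduced, then every basic maximum $w$-packing $y$ is half-integer.*

*Proof.* Let $\mathcal L$ be the support of $y$ and $R$ its tree. Regard $y$ as a length function on the edges of $R$. By idealness their total length is the integer $\tau(w)$. Applying (2) to the minimum covers, which together contain all edges, we obtain:

(5) the path of every edge $e$ has length $w(e)$, and the paths of the edges of any minimum cover partition the edges of $R$.

Let $X$ be a shore at a node $r$. Its *branch* is the corresponding component of $R-r$ together with the tree edge $t$ joining that component to $r$. Let $a(X)$ be the total length of the branch. The set $V-X$ is a shore at the other end of $t$, and the two branches overlap exactly in $t$. Hence

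$$y(t)=a(X)+a(V-X)-\tau(w).\tag{6}$$

**Claim.** *For every $g\in\delta(X)$, the part of the path of $g$ inside the branch of $X$ has length congruent to $a(X)$ modulo 1.*

*Proof.* Take a minimum cover $M$ containing $g$. By (5), the paths of the other edges of $M$ avoid $t$. Each of them therefore lies wholly inside the branch or has no edge in it. Those inside have integer lengths, and together with the part in question they partition the branch. □

Now fix $r$. The Claim and (5) give two relations modulo 1.

- If an edge of $G$ joins shores $X$ and $X'$ at $r$, then $a(X)+a(X')\equiv0$.
- If an edge of $G$ joins a shore $X$ to a vertex outside all shores at $r$, then $a(X)\equiv0$.

Consider a connected component $K$ of $H_r$.

*Case 1.* Some edge joins a shore in $K$ to a vertex outside all shores. Then $a\equiv0$ on $K$.

*Case 2.* There is no such edge. Then $K$ is not bipartite, for otherwise the sums of the $\chi^X$ over its two colour classes would be equal, contrary to independence. Going round an odd circuit gives $2a\equiv0$ at its vertices, and hence throughout $K$.

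So all the numbers $a(X)$ are half-integer. By (6), so is $y$. □

**Remark 3.3.** Suppose that an ideal pair is given by two oracles. One tests membership in $\mathcal S$, and the other finds a member with a minimum cut for given nonnegative edge values. The ellipsoid method [GLS] then computes the numbers $\tau_e$ of Lemma 3.1. It also computes a maximum packing for the reduced weights, with support of polynomial size. After scaling to integers, the polynomial uncrossing process of [K3, Theorem 2] makes the support laminar, and Gaussian elimination makes the packing basic. By Lemma 3.2 the result is half-integer. Under the conditions of Theorem 3 it is integer, as the next section shows. The whole computation takes oracle-polynomial time.

## 4. PROOF OF THEOREM 3

The main step is to extract $K_4$ from a tight odd ring.

**Lemma 4.1.** *If an ideal pair has an odd ring that is tight at a point of $P$, then one of its minors is a $K_4$-pair.*

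*Proof.* Among the minors that have a tight odd ring, choose one with fewest edges and call it $(G,\mathcal S)$. It is ideal. Moreover:

(7) whenever an odd ring is tight at $x\in P$, we have $x>0$, and every edge of $G$ lies in the cut of some member of the ring.

Indeed, an edge of value 0 could be put into $J$, and an edge in none of these cuts could be raised to 1 and put into $I$. In both cases the ring would remain tight in a smaller minor.

Choose a point $x\in P$ and a ring $C=(X_1,\dots,X_k)$ tight at $x$, with $k$ as small as possible. Let $x'$ equal $\frac12$ on the edges of $C$ and 0 elsewhere. Then $x'(\delta(X_i))=1$ for all $i$. If $x'$ belonged to $P$, it would be a non-integer vertex, so $x'\notin P$.

Let $z$ be the last point of $P$ on the segment from $x$ to $x'$. Then $z>0$, the ring $C$ is tight at $z$, and some member $Y$ satisfies

$$z(\delta(Y))=1>x'(\delta(Y)).$$

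By (7) no edge lies inside an $X_i$. Hence, by (1.4), we may assume that $Y$ splits no $X_i$; passing to a smaller $\mathcal S$-cut preserves both displayed relations. Now $\delta(Y)$ contains an even number of edges of $C$, and at most one, so it contains none. After complementing if necessary, $Y$ is disjoint from all the $X_i$.

Let $H$ be the graph whose vertices are $X_1,\dots,X_k,Y$ and whose edges are the edges of $G$ joining two of these sets. Every odd circuit of $H$ is an odd ring tight at $z$. So (7) gives:

(8) every edge of $G$ has an end in some vertex of each odd circuit of $H$.

By the choice of $k$, no edge joins two non-consecutive vertices of $C$. By (8), every edge of $\delta(Y)$ leads to a vertex of $C$. If all of them led to the same $X_i$, then $\delta(Y)$ would be a proper subset of $\delta(X_i)$. This is impossible, since both sets are tight and $z>0$.

Thus the neighbours of $Y$ divide $C$ into at least two arcs, and one of these has odd length. Let its ends be $A$ and $B$. Together with $Y$ this arc forms an odd circuit $C'$. The other path from $A$ to $B$ in $C$ has even length. By (8) applied to $C'$, this length is 2; let $N$ be its middle vertex. By (8) again, every edge of $\delta(N)$ leads to $A$, $B$ or $Y$. Every edge of $\delta(Y)$ leads to $A$, $B$ or $N$.

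*Case 1.* $N$ and $Y$ are not adjacent. Then $\delta(N)$ and $\delta(Y)$ are disjoint, and all their edges lead to $A$ or $B$. The first edge $f$ of the odd arc also has an end in $A$, and it lies in neither cut. Therefore

$$2=z(\delta(A))+z(\delta(B))\ge z(\delta(N))+z(\delta(Y))+z(f)>2,$$

a contradiction.

*Case 2.* $N$ and $Y$ are adjacent. Then $A,N,Y$ form a triangle, so $k=3$, and the four sets $A,B,N,Y$ are pairwise adjacent. Applying (8) to the four triangles shows that every edge of $G$ joins two of these sets.

By idealness, $z$ is a convex combination of covers. Each of them meets each of the four cuts exactly once, so it is a perfect matching of $H$. Since $z>0$, all three ways of pairing the four vertices occur. Choose covers $M_1,M_2,M_3$ accordingly. A triangle of $H$ is tight at their average. By (7) this average is positive, so $E=M_1\cup M_2\cup M_3$ and $H=K_4$.

By (1.4), every $\mathcal S$-cut includes an $\mathcal S$-cut that is a cut of $H$. The latter meets $M_1$, $M_2$ and $M_3$, and the only cuts of $K_4$ that do so are the cuts of single vertices. Hence $(G,\mathcal S)$ is a $K_4$-pair. □

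**Lemma 4.2.** *Assume (iii). Let $x\in Q$ be positive, and let $\mathcal L$ be a laminar family of members tight at $x$, no two of them complementary. Then the matrix with rows $\chi^X$, $X\in\mathcal L$, is totally unimodular.*

*Proof.* An odd circuit in a local graph $H_r$ would be an odd ring tight at $x$. It would also be tight at the point of $P$ obtained by truncating $x$ at 1. So every $H_r$ is bipartite. Consequently the tree edges at each node fall into two classes such that the path of any edge of $G$ passing through the node uses one tree edge from each class.

Working outwards from a root, orient $R$ so that at every node one class enters and the other leaves. The paths of all edges of $G$ become directed paths. The matrix is therefore a network matrix, and so it is totally unimodular. □

We now prove the equivalences. The implication (iv)⇒(i) is immediate. The implication (i)⇒(ii) holds because odd holes and $K_4$-pairs lack the MFMC property. If (ii) holds, the pair is ideal by Theorem 1, and Lemma 4.1 gives (iii).

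*(iii)⇒(i).* An odd hole minor would give a tight odd ring in $(G,\mathcal S)$, at the point equal to $\frac12$ on its edges, 1 on $I$ and 0 on $J$. So the pair is ideal by Theorem 1. By Lemma 3.1 it suffices to consider a reduced $w$.

Let $y$ be a basic maximum $w$-packing, and let $x$ be the average of all minimum covers. Then $x>0$. By (2), the support of $y$ is tight at $x$, and $\sum y(X)\chi^X=w$. These vectors $\chi^X$ are independent, and by Lemma 4.2 they form a totally unimodular matrix. Hence $y$ is integer. This also proves the last sentence of the theorem.

*(iii)⇒(iv).* We use two known results. A rational polyhedron can be described by a box-TDI system if the affine hull of each of its faces has the form $\{x:Ax=b\}$ with $A$ totally unimodular of full row rank [CGR]. Any TDI system describing such a polyhedron is itself box-TDI [Co]. We have just shown that (1) is TDI, so only the faces of $Q$ need to be checked.

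Let $x$ lie in the relative interior of a face, and let $J$ be the set of edges with $x(e)=0$. The minor obtained by removing $J$ also satisfies (iii), and $x$ is positive on its edges. Apply (1.3) in this minor to get a laminar family $\mathcal L$. The affine hull of the face is defined by the equations

$$x(e)=0\quad(e\in J),\qquad x(\delta(X)-J)=1\quad(X\in\mathcal L).$$

Their matrix has full row rank, and it is totally unimodular by Lemma 4.2. This proves Theorem 3.

## 5. CONSEQUENCES

In (Ex1), all edges of the cut of a member leave it, or all enter it. Consecutive members of a ring are of opposite kinds, so there is no odd ring at all. Theorem 3 thus gives the Lucchesi–Younger theorem, in its box-TDI form.

In (Ex2), the union of three disjoint members is a member. By Corollary 5.1(a) below the pair is ideal, which is the Edmonds–Johnson theorem. Theorem 2 then gives Lovász's theorem, and Theorem 3 gives the $T$-cut case of Seymour's $Q_6$ theorem.

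When the graph is allowed to vary, the criteria become conditions on three sets. The following statement is close to the setting of [K1, K2], and part (a) may overlap with the results there.

**Corollary 5.1.** *Let $\mathcal S$ be cross-closed.*

*(a) All pairs $(G,\mathcal S)$ are ideal if and only if the union of any three disjoint members is a member.*

*(b) All pairs $(G,\mathcal S)$ have the MFMC property if and only if there are no three disjoint members.*

*Proof.* (a) If the condition holds, the union of any odd number of disjoint members is a member. In an odd hole minor, the union of the ring would be a member of the minor with an empty cut. So Theorem 1 applies.

Conversely, let $X_1,X_2,X_3$ be disjoint members whose union $U$ is not a member. In the complete graph on $V$, give value $\frac12$ to one edge between each two of the $X_i$. Give value 1 to all edges inside an $X_i$ or inside $V-U$, and value 0 to the rest. The only nonempty proper sets whose cuts can have value below 1 are $U$ and $V-U$. So this point is a non-integer vertex of $P$.

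(b) Without three disjoint members there is no odd ring, and Theorem 3 applies. Conversely, suppose that all pairs are ideal and that $X_1,X_2,X_3$ are disjoint members. By (a), the rest of $V$ is a fourth member. No union of two of the four is a member, since otherwise (a) would give $V\in\mathcal S$. In the complete graph, let $I$ consist of the edges inside the four sets, and keep one edge between each two of them. The resulting minor is a $K_4$-pair. □

**Corollary 5.2.** *For Steiner forests (Ex3), in any graph, the system (1) is box-TDI whenever its polyhedron is integral.*

*Proof.* By Theorems 1 and 3 it suffices to exclude a $K_4$-pair minor. Suppose there is one, with members $X_1,\dots,X_4$. Some pair of terminals has $s\in X_1$ and $t\notin X_1$. Choose $j\ne1$ with $t\notin X_j$. Then $X_1\cup X_j$ is a member of the minor, and its cut includes no $\delta(X_i)$. This contradicts (b) in the definition of a $K_4$-pair. □

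A clutter *packs* if the maximum number of its pairwise disjoint sets equals the minimum size of a set meeting them all. Three conjectures about general clutters are relevant here.

- Seymour's dyadic conjecture states that an ideal clutter has optimal packings with power-of-two denominators for all integer weights. See [AGT] for a list of known cases.
- The replication conjecture of Conforti and Cornuéjols states that a clutter has the MFMC property if all its minors pack; see [C].
- The $\tau=2$ conjecture [CGM] states that an ideal clutter which does not pack, but whose proper minors do, has covering number 2.

**Corollary 5.3.** *All three conjectures hold for the clutter of minimal $\mathcal S$-cuts of any pair. In the first, denominator 2 suffices. In the third, the clutter must be $Q_6$.*

*Proof.* The first assertion is Theorem 2. By Theorem 3, a clutter of this class without the MFMC property has an odd hole or $Q_6$ as a minor, and neither packs. This gives the second assertion. If all proper minors pack and the clutter itself does not, it equals that minor. If it is also ideal, it is $Q_6$. □

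Our theorems concern packings of cuts, with requirement 1 on each cut. They do not address packings of covers, where Woodall's conjecture belongs, and they do not imply Seymour's integer $T$-cut packing theorem for bipartite graphs [S2]. We do not know whether Theorem 1 has an analogue for general skew-supermodular requirements.

## REFERENCES

[AGT] M. Alghasi, B. Guenin and L. Tunçel, The local dyadic conjecture, arXiv:2610.29197 (2026).

[C] G. Cornuéjols, *Combinatorial Optimization: Packing and Covering* (SIAM, 2001).

[CGM] G. Cornuéjols, B. Guenin and F. Margot, The packing property, *Math. Programming* 89 (2000) 113–126.

[CGR] P. Chervet, R. Grappe and L.-H. Robert, Box-total dual integrality, box-integrality, and equimodular matrices, *Math. Programming* 188 (2021) 319–349.

[Co] W. Cook, On box totally dual integral polyhedra, *Math. Programming* 34 (1986) 48–61.

[DFZ] G. Ding, L. Feng and W. Zang, The complexity of recognizing linear systems with certain integrality properties, *Math. Programming* 114 (2008) 321–334.

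[EG] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Annals of Discrete Math.* 1 (1977) 185–204.

[EJ] J. Edmonds and E.L. Johnson, Matching, Euler tours and the Chinese postman, *Math. Programming* 5 (1973) 88–124.

[FM] J. Fonlupt and A.R. Mahjoub, Critical extreme points of the 2-edge connected spanning subgraph polytope, *Math. Programming* 105 (2006) 289–310.

[GLS] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[H] H. Hirai, On uncrossing games for skew-supermodular functions, arXiv:1509.08575 (2015).

[J] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica* 21 (2001) 39–60.

[K1] A.V. Karzanov, A generalized MFMC-property and multicommodity cut problems, in: *Finite and Infinite Sets* (North-Holland, 1984), vol. 2, 443–486.

[K2] A.V. Karzanov, Families of cuts with the MFMC-property, *Combinatorica* 5 (1985) 325–335.

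[K3] A.V. Karzanov, Polynomial uncrossing processes, Report No. 90647-OR (Universität Bonn, 1990).

[K4] A.V. Karzanov, How to tidy up a symmetric set-system by use of uncrossing operations, *Theoret. Comput. Sci.* 157 (1996) 215–225.

[L] L. Lovász, 2-matchings and 2-covers of hypergraphs, *Acta Math. Acad. Sci. Hungar.* 26 (1975) 433–444.

[LY] C.L. Lucchesi and D.H. Younger, A minimax theorem for directed graphs, *J. London Math. Soc.* (2) 17 (1978) 369–374.

[Sc1] A. Schrijver, Packing and covering of crossing families of cuts, *J. Combin. Theory B* 35 (1983) 104–128.

[Sc2] A. Schrijver, Short proofs on the matching polyhedron, *J. Combin. Theory B* 34 (1983) 104–108.

[S1] P.D. Seymour, The matroids with the max-flow min-cut property, *J. Combin. Theory B* 23 (1977) 189–222.

[S2] P.D. Seymour, On odd cuts and plane multicommodity flows, *Proc. London Math. Soc.* (3) 42 (1981) 178–192.
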